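\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathtt{X}}
\newcommand{\U}{\mathtt{U}}
\newcommand{\R}{\mathtt{R}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\E}{\mathtt{E}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\true}{\mathtt{t\!t}}
\newcommand{\false}{\mathtt{f\!f}}
\newcommand{\FL}{\mathit{FL}(\vartheta)}
\newcommand{\game}{\mathcal{G}_\vartheta}
\newcommand{\ctls}{\textup{CTL}\ensuremath{^*}}

\title{A Short Correctness Proof for the \ctls{} Satisfiability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Friedmann, Latte and Lange showed that a formula of the branching-time logic \ctls{} is satisfiable exactly when player~0 wins a certain game on sets of sets of formulas. They derived a doubly exponential decision procedure by means of B\"uchi determinisation and parity games.

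We give a short, self-contained proof of their characterisation. All temporal reasoning takes place in two linear-time lemmas, each of which serves both path quantifiers and both directions of the theorem. Soundness is then an induction on quantifier depth. Completeness comes from a witness path that can only decrease in a well-order.

We also deduce the doubly exponential bounds on time and model size directly, by folding a winning strategy into a small graph. Neither the algorithm nor its analysis uses B\"uchi determinisation, parity games or a determinacy theorem.
\end{abstract}

\section{Introduction}

The logic \ctls{} of Emerson and Halpern~\cite{EH86} lets temporal operators and path quantifiers be nested freely. Its satisfiability problem is complete for doubly exponential time~\cite{VS85,EJ99}. The main obstacle to deciding it is that a universally quantified formula must hold on every path of the model under construction, including the paths that only appear in the limit.

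\paragraph{Automata-theoretic approaches.}
The procedures of Emerson and Sistla~\cite{ES84} and of Emerson and Jutla~\cite{EJ99} control these paths with deterministic automata on infinite words. Kupferman and Vardi~\cite{KV05} remove determinisation from the algorithm. They still use it to prove the bound on which the algorithm depends.

\paragraph{Other approaches.}
Reynolds has designed tableaux for \ctls{} whose completeness is derived from the finite model theorem; see~\cite{Rey13}. Afshari, Leigh and Men\'endez Turata~\cite{ALM23} give ill-founded and cyclic hypersequent calculi for validity.

\paragraph{The game-based framework.}
Friedmann, Latte and Lange~\cite{FLL10,FLL13} associate a game $\game$ with each formula $\vartheta$. Its positions are sets of quantified sets of formulas, called blocks. Its winning condition concerns the threads of formulas inside the traces of blocks. Their main theorem says that player~0 wins $\game$ iff $\vartheta$ is satisfiable. Its proof contains four separate arguments about threads, one for each direction and each quantifier.

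\paragraph{Advantages of the present proof.}
We prove that theorem for all of \ctls{} and for the same game.
\begin{itemize}
\item[--] Refuting a universal block is the same task as satisfying an existential one. The four arguments therefore reduce to the two halves of the familiar correctness proof for linear-time tableaux.
\item[--] Soundness treats one block at a time and leaves nested quantifiers to the induction hypothesis. No trace is followed across a change of quantifier.
\item[--] Completeness has a single invariant. The delicate point, that existential blocks may merge, is settled by comparing witness paths from the initial state. This also repairs a step of the original proof.
\item[--] One further combinatorial lemma yields small strategies. The decision procedure then only has to solve a safety game.
\end{itemize}
The only outside facts used are the well-ordering theorem and, for the last item, K\"onig's lemma and the ordinal rank of a well-founded relation. The refinements for CTL and CTL$^+$ in~\cite{FLL13} are not treated.

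\paragraph{Organisation.}
Sections~\ref{sec:logic} and~\ref{sec:games} define the logic and the games. Section~\ref{sec:correct} proves the main theorem. Section~\ref{sec:decide} derives the decision procedure and the small model property. Section~\ref{sec:compare} compares the arguments with earlier ones and records where their ingredients come from. Section~\ref{sec:further} names two remaining questions.

\section{The Full Branching Time Logic}\label{sec:logic}

A transition system consists of a set of states labelled with sets of propositions, an initial state, and an edge relation in which every state has a successor. A \emph{path} $\pi$ is an infinite sequence $\pi(0),\pi(1),\ldots$ of states along edges, and $\pi^k$ is its suffix from $\pi(k)$ on. Formulas are in negation normal form:
\[
\varphi ::= \true \mid \false \mid p \mid \neg p \mid \varphi\lor\varphi \mid \varphi\land\varphi \mid \X\varphi \mid \varphi\U\varphi \mid \varphi\R\varphi \mid \E\varphi \mid \A\varphi .
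\]
They are evaluated on paths. The \emph{literals} $\true,\false,p,\neg p$ refer to the first state, the Boolean connectives are as usual, and
\[
\begin{array}{lcl}
\pi\models\X\varphi &\text{iff}& \pi^1\models\varphi,\\
\pi\models\varphi\U\psi &\text{iff}& \text{for some $k$: } \pi^k\models\psi \text{ and } \pi^j\models\varphi \text{ for all } j<k,\\
\pi\models\varphi\R\psi &\text{iff}& \text{for all $k$: } \pi^k\models\psi \text{ or } \pi^j\models\varphi \text{ for some } j<k,\\
\pi\models\E\varphi &\text{iff}& \text{some path from $\pi(0)$ satisfies } \varphi,\\
\pi\models\A\varphi &\text{iff}& \text{every path from $\pi(0)$ satisfies } \varphi.
\end{array}
\]
We abbreviate $\true\U\varphi$ to $\F\varphi$ and $\false\R\varphi$ to $\G\varphi$. A \emph{\ctls{} formula} is one whose truth depends only on the first state of the path. It is \emph{satisfiable} if it is true at the initial state of some transition system.

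We call literals and formulas $\E\varphi$, $\A\varphi$ \emph{local}; each of them is true or false at a state. Formulas with main connective $\land,\lor,\U$ or $\R$ are \emph{compound}. All others are $\X$-formulas.

Fix a \ctls{} formula $\vartheta$ and let $|\vartheta|$ be the number of its subformulas. The set $\FL$ consists of these subformulas and of $\X\chi$ for each $\U$- or $\R$-subformula $\chi$. It has at most $2|\vartheta|$ elements.

\section{Satisfiability Games for \ctls}\label{sec:games}

This section restates the game of~\cite[Section~3]{FLL13}, with the rules grouped so that their symmetry is visible.

\subsection{The Game Rules}

A \emph{block} is an expression $Q\Delta$ with $Q\in\{\E,\A\}$ and $\Delta\subseteq\FL$. The block $\E\Delta$ \emph{holds} at a state if some path from that state satisfies all formulas of $\Delta$. The block $\A\Delta$ holds if every path from it satisfies some formula of $\Delta$. A \emph{configuration} is a set of blocks and of literals from $\FL$. It is \emph{consistent} unless its literals include $\false$ or a pair $p,\neg p$.

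A compound formula $\chi$ has one or two \emph{alternatives}, depending on the block it is in.
\[
\begin{array}{cccc}
\toprule
\chi\text{ in an $\E$-block} & \chi\text{ in an $\A$-block} & \text{first alternative} & \text{second alternative}\\
\midrule
\varphi\land\psi & \varphi\lor\psi & \{\varphi,\psi\} & \text{none}\\
\varphi\lor\psi & \varphi\land\psi & \{\varphi\} & \{\psi\}\\
\varphi\U\psi & \varphi\R\psi & \{\psi\} & \{\varphi,\X\chi\}\\
\varphi\R\psi & \varphi\U\psi & \{\psi,\varphi\} & \{\psi,\X\chi\}\\
\bottomrule
\end{array}
\]
To \emph{drop} a local formula is to take it out of its block. To \emph{export} it is to add it to the configuration: a literal as itself, a formula $Q\varphi$ as the block $Q\{\varphi\}$.

The game $\game$ starts with the single block $\E\{\vartheta\}$. Whenever possible, player~0 applies one of the first three rules below. She chooses the block and the formula to which it is applied, and these are called \emph{principal}.
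\begin{description}
\item[Expansion.] Let $\chi$ be compound in $Q\Delta$. If $Q=\E$, the block is replaced by $\E((\Delta\setminus\{\chi\})\cup\Gamma)$ for one alternative $\Gamma$ of her choice. If $Q=\A$, it is replaced by the blocks $\A((\Delta\setminus\{\chi\})\cup\Gamma)$ for all alternatives $\Gamma$.
\item[Local rule.] Let $\alpha$ be local in $Q\Delta$. If $Q=\E$, then $\alpha$ is dropped and exported. If $Q=\A$, she either drops $\alpha$, or removes the whole block and exports $\alpha$.
\item[Deletion.] The block $\E\emptyset$ is removed.
\item[Modal rule.] If none of these rules applies, the configuration is \emph{modal}. It then consists of literals and blocks $\E\X\Pi_1,\ldots,\E\X\Pi_e,\A\X\Sigma_1,\ldots,\A\X\Sigma_a$, where $\X\Delta=\{\X\varphi\mid\varphi\in\Delta\}$. The next configuration consists of $\A\Sigma_1,\ldots,\A\Sigma_a$ and, if $e>0$, one block $\E\Pi_i$ chosen by player~1. All formulas in the blocks count as principal.
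\end{description}
A \emph{move} is a rule application, and a \emph{play} is an infinite sequence of consecutive moves from the initial configuration.

\begin{lemma}\label{lem:modal}
Every play has infinitely many modal moves.
\end{lemma}
\begin{proof}
Give $\X$-formulas weight $0$, and any other formula weight $1$ plus the weights of its arguments. The weight $w(B)$ of a block is the total weight of its formulas. A non-modal move replaces one block by at most two lighter ones, so it decreases the sum of $3^{w(B)}$ over all blocks $B$.
\end{proof}

\subsection{The Winning Conditions}

A move \emph{connects} old blocks to new ones. Along each such connection it also connects old formulas to new ones.
\begin{itemize}
\item An expansion connects the principal block to each block that replaces it, with one connection for each alternative $\Gamma$ used.\footnote{The two descendants of an $\A$-block thus give two connections even if they are equal as sets. The definition in~\cite{FLL13} has to be read in this way. For $\delta=\false\lor p\lor\X\G p$, the formula $\A\F\delta\land\A\G\neg p$ is unsatisfiable. Player~0 can arrange always to expand $\G p$ in the block $\A\{\G p,\false,p,\X\G p,\X\F\delta\}$, where both alternatives give the same set. Identifying the two connections would give her an $\R$-thread and a win.} It connects $\chi$ to the members of $\Gamma$ and every other formula to itself.
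\item Dropping $\alpha$ connects $Q\Delta$ to $Q(\Delta\setminus\{\alpha\})$. A block that a non-modal move leaves alone is connected to its copy. In both cases each remaining formula is connected to itself.
\item A modal move connects $Q\X\Delta$ to $Q\Delta$, and each $\X\varphi$ in it to $\varphi$. This applies to all $\A$-blocks and to the chosen $\E$-block.
\item Exporting $Q\varphi$ connects the principal block to $Q\{\varphi\}$, and $Q\varphi$ to $\varphi$. Such a connection is \emph{spawning}.
\end{itemize}

\begin{definition}
A \emph{trace} of a play is an infinite sequence of consecutive block connections from the initial block. A \emph{thread} is an infinite sequence of connected formulas along a trace. It is a $\U$-thread, resp.\ $\R$-thread, if it visits some $\U$-formula, resp.\ $\R$-formula, infinitely often. A trace is \emph{bad} if almost all its blocks are $\E$-blocks and it has a $\U$-thread, or almost all are $\A$-blocks and it has no $\R$-thread. Player~0 \emph{wins} a play if all its configurations are consistent and it has no bad trace.
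\end{definition}

In~\cite{FLL13} a play stops, with a win for player~0, at a consistent set of literals. Here it goes on through the empty configuration, has no trace, and is also won. Further, moves to inconsistent configurations are forbidden there and losing here. Only player~0 can make them, so neither convention affects the winner.

We represent a \emph{strategy} for player~0 as a rooted graph, with all nodes reachable, whose nodes carry configurations and whose edges carry moves between them. The root carries the initial configuration. A modal node has one outgoing edge for each possible move, and any other node has exactly one. The strategy is \emph{winning} if she wins every infinite walk from the root. Strategies in the usual sense are the trees among these graphs, and every such graph unravels to a tree.

\begin{theorem}[Friedmann, Latte and Lange]\label{thm:main}
A \ctls{} formula $\vartheta$ is satisfiable if and only if player~0 has a winning strategy in $\game$.
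\end{theorem}

\section{Correctness Proofs}\label{sec:correct}

\subsection{Strands and Paths}

A \emph{strand} starts at any block anywhere in a play and follows non-spawning connections for as long as there are any. Its quantifier never changes. The \emph{eventualities} of an $\E$-strand are the $\U$-formulas, and those of an $\A$-strand are the $\R$-formulas. A connection between formulas is a \emph{delay} if both ends lie in $\{\chi,\X\chi\}$ for one eventuality $\chi$. A strand \emph{stalls} if from some point on it carries an infinite sequence of consecutive delays.

\begin{lemma}\label{lem:strands}
A play has no bad trace iff no $\E$-strand stalls and every infinite $\A$-strand stalls.
\end{lemma}
\begin{proof}
Let the \emph{depth} of a block be the greatest nesting depth of path quantifiers in its formulas, or $0$ if it is empty. No connection increases it and spawning decreases it. So every trace ends in an infinite strand. Conversely, blocks and formulas can always be followed backwards, so every infinite strand extends to a trace, and every infinite connected sequence of formulas in it extends to a thread.

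A thread that leaves $\{\chi,\X\chi\}$ never returns to $\chi$, since it is then confined to formulas $\psi$ and $\X\psi$ with $\psi$ a proper subformula of $\chi$. A thread that stays in $\{\chi,\X\chi\}$ is at $\chi$ after every modal move. Hence a trace has a thread that visits an eventuality of its final strand infinitely often iff that strand stalls.
\end{proof}

Consider a strand $Q\Delta_0,Q\Delta_1,\ldots$ and a path $\pi$ in some transition system. Put $\pi_i=\pi^k$, where $k$ is the number of modal moves between $\Delta_0$ and $\Delta_i$. Say that a path \emph{realises} a formula if it satisfies it, in the case $Q=\E$, or falsifies it, in the case $Q=\A$. It realises a set if it realises all members. Thus $\E\Delta$ holds at a state iff some path from it realises $\Delta$, and $\A\Delta$ holds iff none does.

The two connectives in each row of the table are dual, and $\X$ is self-dual. So realisation obeys the same semantic clauses, row by row, for both quantifiers. In particular,
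\begin{equation}\label{eq:alt}
\text{a path realises a compound formula iff it realises one of its alternatives.}
\end{equation}
The next two proofs use only these clauses, and we write them out for $Q=\E$.

The path $\pi$ \emph{guides} the strand if it realises $\Delta_0$ and every expansion of a block $Q\Delta_i$ of the strand is followed along the first alternative that $\pi_i$ realises. By induction $\pi_i$ then realises $\Delta_i$, and by~\eqref{eq:alt} such an alternative always exists.

\begin{lemma}\label{lem:guide}
A strand that is guided by a path does not stall.
\end{lemma}
\begin{proof}
Suppose that an infinite sequence of delays passes through $\chi=\varphi\U\psi\in\Delta_i$. Since $\pi_i\models\chi$, there is $k$ with $\pi_i^k\models\psi$. After $k$ more modal moves, and before the next one, the sequence must pass from $\chi$ to $\X\chi$. This uses the second alternative although the current path $\pi_i^k$ satisfies the first.
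\end{proof}

\begin{lemma}\label{lem:truth}
Suppose that the strand is infinite and does not stall, or ends in an empty block. Suppose also that $\pi_i$ realises $\alpha$ whenever a local formula $\alpha$ is dropped from $\Delta_i$. Then $\pi$ realises $\Delta_0$.
\end{lemma}
\begin{proof}
We show by induction on $\chi$, for all $i$ at once, that $\chi\in\Delta_i$ implies $\pi_i\models\chi$. The formula is copied, and the path stays the same, until $\chi$ becomes principal. This does happen, by Lemma~\ref{lem:modal} or because the last block is empty. So assume that $\chi$ is principal in $\Delta_i$. Local formulas are covered by the assumption. For $\X$, $\land$ and $\lor$, apply the induction hypothesis to $\Delta_{i+1}$.

Let $\chi$ be $\varphi\U\psi$ or $\varphi\R\psi$. Whenever its second alternative is taken, $\chi$ reappears after the next modal move. It is therefore expanded on $\pi_i,\pi_i^1,\pi_i^2,\ldots$ in turn, either forever or until the first alternative is taken, say on $\pi_i^k$. Apply the induction hypothesis to the occurrences of $\varphi$ and $\psi$ that these expansions produce. For $\varphi\U\psi$, the number $k$ exists because the strand does not stall; we get $\psi$ on $\pi_i^k$ and $\varphi$ on $\pi_i^j$ for all $j<k$. For $\varphi\R\psi$, we get either $\psi$ on all $\pi_i^j$, or $\varphi$ on $\pi_i^k$ and $\psi$ on $\pi_i^j$ for all $j\le k$. In each case $\pi_i\models\chi$.
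\end{proof}

\subsection{Soundness}

\begin{theorem}\label{thm:sound}
If player~0 has a winning strategy in $\game$, then $\vartheta$ has a model whose states are the modal nodes of that strategy.
\end{theorem}
\begin{proof}
For a node $v$, let $\hat v$ be the first modal node reached from $v$, possibly $v$ itself. It exists by Lemma~\ref{lem:modal}. For each edge from a modal node $s$ to a node $v$, make $\hat v$ a successor of $s$. Label $s$ with the propositions that are members of its configuration. The modal nodes of an infinite walk from $v$ form a path from $\hat v$, and every path from $\hat v$ arises in this way.

A literal in the configuration of $v$ is still present at $\hat v$, so by consistency it is true there. We show, by induction on depth, that every block $Q\Delta$ at every node $v$ holds at $\hat v$. For literals just treated, and for exported blocks by the induction hypothesis, we have:
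\begin{quote}
$(*)$ If a strand starting in $Q\Delta$ reaches a node $u$ where a formula is exported from its current block, then this formula is true at $\hat u$.
\end{quote}

\emph{Case $Q=\E$.} Follow the strand of the block from $v$, choosing its current block at every modal node. If it ends, it ends in $\E\emptyset$, and we continue the walk arbitrarily. By Lemma~\ref{lem:strands} the strand does not stall. Every formula dropped from it is exported, hence true at the current state by $(*)$. By Lemma~\ref{lem:truth} the path of the walk satisfies all of $\Delta$.

\emph{Case $Q=\A$.} Suppose that a path $\pi$ from $\hat v$ falsifies all of $\Delta$. Take a walk from $v$ that yields $\pi$, and follow the strand guided by $\pi$ along it. Every alternative is available in an $\A$-block, so the strand could only end through the export of one of its formulas. But $\pi_i$ falsifies all of $\Delta_i$, so $(*)$ excludes this. The strand is thus infinite, and by Lemma~\ref{lem:guide} it does not stall. This contradicts Lemma~\ref{lem:strands}.

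In particular $\E\{\vartheta\}$ holds at $\hat v$ for the root $v$. We take this state as the initial one.
\end{proof}

\subsection{Completeness}

\begin{theorem}\label{thm:complete}
If $\vartheta$ is satisfiable, then player~0 has a winning strategy in $\game$. It can be made to follow any given policy for selecting principal blocks and formulas.
\end{theorem}
\begin{proof}
Take a model of $\vartheta$ with initial state $s_0$, and well-order its paths. After $k$ modal moves player~0 will have fixed a finite path $s_0,\ldots,s_k$, subject to the following invariant.
\begin{quote}
All blocks and literals of the current configuration hold at $s_k$.
\end{quote}
A \emph{candidate} for a current block $\E\Delta$ is a path $w$ that begins with $s_0,\ldots,s_k$ and whose suffix $w^k$ satisfies all of $\Delta$. By the invariant there is one. The least candidate is the \emph{witness} of the block. She plays as follows.
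\begin{itemize}
\item In expanding an $\E$-block with witness $w$, she takes the first alternative that $w^k$ satisfies.
\item She exports a principal local formula of an $\A$-block if it is true at $s_k$, and drops it otherwise.
\item If player~1 chooses a block with witness $w$, she sets $s_{k+1}=w(k+1)$. In a modal move without $\E$-blocks, $s_{k+1}$ is any successor of $s_k$.
\end{itemize}
This preserves the invariant. Exported formulas are true at $s_k$. Along a non-spawning connection of $\E$-blocks, the old witness is a candidate for the new block. Along one of $\A$-blocks, a path refuting the new block would refute the old one, after prefixing $s_k$ if the move is modal. In particular all configurations are consistent.

Consider a resulting play. Along an infinite $\E$-strand each witness is a candidate for the next block, so the witnesses never increase. From some point on they are therefore equal to a single path $w$. A suffix of $w$ guides the strand from there on, and by Lemma~\ref{lem:guide} the strand does not stall.

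Now take an infinite $\A$-strand that starts in $\A\Delta$ after $k$ modal moves. Every formula dropped from it is false at the current state. If it did not stall, the path $s_k,s_{k+1},\ldots$ would falsify all of $\Delta$ by Lemma~\ref{lem:truth}, contrary to the invariant. So player~0 wins the play by Lemma~\ref{lem:strands}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{A Decision Procedure for \ctls}\label{sec:decide}

\subsection{Detecting Bad Traces}

We follow a strand together with a set of formulas under observation. Let $M$ be the set of pairs $(Q\Delta,O)$ with $O\subseteq\Delta\subseteq\FL$, and let $N=|M|=2\cdot3^{|\FL|}$. Each move induces \emph{steps} between elements of $M$, some of them \emph{marked}. For a non-spawning connection from $Q\Delta$ to $Q\Delta'$ and a set $O\subseteq\Delta$, let $O'$ consist of the formulas reached from $O$ by a delay along this connection.
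\begin{itemize}
\item If $O'\neq\emptyset$, there is a step from $(Q\Delta,O)$ to $(Q\Delta',O')$. It is marked iff $Q=\E$.
\item If $O'=\emptyset$ and $Q=\A$, there is a marked step from $(\A\Delta,O)$ to $(\A\Delta',\Delta')$, called a \emph{reset}.
\end{itemize}
A \emph{run} is a sequence of consecutive steps along consecutive moves of a play. It may start anywhere.

\begin{lemma}\label{lem:runs}
A play has a bad trace iff some run along it has infinitely many marks.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:strands}. An infinite run follows an infinite strand. If the run has finitely many resets, the strand stalls, by K\"onig's lemma. Conversely, if a strand stalls and a run along it has $O=\Delta$ at some point after the delays have begun, then $O'$ is never empty again.

So a stalling $\E$-strand exists iff there is an infinite run through $\E$-blocks, and all steps of such a run are marked. An infinite $\A$-strand always carries an infinite run, and any such run has infinitely many resets iff the strand does not stall.
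\end{proof}

\subsection{Small Strategies}

Let $c$ be the number of configurations and put $K=c\cdot(N+2)!\cdot(N+1)^N$. Both numbers are $2^{2^{\mathcal O(|\vartheta|)}}$.

\begin{lemma}\label{lem:fold}
For every winning strategy there is one with at most $K$ nodes that uses only configurations of the given one.
\end{lemma}
\begin{proof}
Unravel the strategy into a tree. For nodes $t,t'$ and $m,m'\in M$, write $(t,m)\succ(t',m')$ if a run with at least one mark leads from $m$ at $t$ down to $m'$ at $t'$. By Lemma~\ref{lem:runs} there is no infinite descending chain. The ordinal rank $r(x)=\sup\{r(y)+1\mid x\succ y\}$ does not increase along steps, and decreases along marked ones.

We arrange the set $R(t)=\{0\}\cup\{r(t,m)\mid m\in M\}$ in a list $\ell(t)$ without repetitions. At the root the order is arbitrary. For a child $t'$ of $t$, round each entry of $\ell(t)$ down to the nearest element of $R(t')$, append the elements of $R(t')$, and erase all but the first occurrence of each value.

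The \emph{type} of $t$ consists of its configuration, the permutation that sorts $\ell(t)$, and the map sending $m$ to the position of $r(t,m)$ in $\ell(t)$. Lists have length at most $N+1$, so there are at most $K$ types. For each type that occurs, choose as its \emph{representative} a node whose list is lexicographically least. Redirect every edge leaving a representative to the representative of its target, and keep what is reachable from the representative of the root. This is a strategy of the required size with consistent configurations.

Suppose that it admits a run with infinitely many marks. Split each edge into a \emph{descent} to a child and a \emph{jump} to the child's representative. Along the resulting sequence of tree nodes, let $\ell_i$ be the $i$-th list and $\beta_i$ the rank of the run's current element of $M$. In a descent $\beta_i$ does not increase, and it decreases at a mark. A jump preserves the position of $\beta_i$ and the outcome of all comparisons between positions, and it does not increase the list lexicographically.

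Let $P$ be the longest list, possibly empty, that is a prefix of almost all $\ell_i$, and consider only large $i$. Let $\gamma_i$ be the least entry of $P$ that is at least $\beta_i$, or $\infty$ if there is none. Neither descents nor jumps increase $\gamma_i$, so it settles at some $\gamma$. From the next mark on we have $\beta_i<\gamma$. The interval $[\beta_i,\gamma)$ then contains an entry of $\ell_i$, namely $\beta_i$, but no entry of $P$. So the first position $p_i$ of $\ell_i$ with an entry in this interval lies beyond $P$.

A jump preserves $p_i$. A descent rounds the entry at $p_i$ down to a value in $[\beta_{i+1},\gamma)$, because $\beta_{i+1}\le\beta_i$ is one of the new ranks. Hence $p_{i+1}\le p_i$, and the inequality is strict if one of the first $p_i$ entries is erased. So eventually $p_i$ is a constant $p$ and none of the first $p$ entries is erased. From then on, neither descents nor jumps increase the prefix of length $p$ lexicographically. This prefix is therefore eventually constant, and it is longer than $P$, a contradiction. By Lemma~\ref{lem:runs} the new strategy is winning.
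\end{proof}

\subsection{The Reduction to Safety Games}

The game $\mathcal S_\vartheta$ is played like $\game$, with one counter $f(m)$ for each $m\in M$, initially $0$. After a move, the new value at $m'$ is the maximum of $0$, of $f(m)$ over its unmarked steps from $m$ to $m'$, and of $f(m)+1$ over its marked steps from $m$ to $m'$. Thus $f(m)$ is the largest number of marks on a run that currently ends in $m$. Player~0 loses as soon as the configuration is inconsistent or a counter reaches $KN$. She wins if this never happens.

\begin{theorem}\label{thm:safety}
Player~0 has a winning strategy in $\mathcal S_\vartheta$ iff she has one in $\game$.
\end{theorem}
\begin{proof}
A strategy that wins $\mathcal S_\vartheta$ wins $\game$ by Lemma~\ref{lem:runs}. Conversely, take a winning strategy for $\game$ with at most $K$ nodes, and suppose that it admits a run with $KN$ marks. Record the node and the element of $M$ at the start of the run and after each mark. Two of these $KN+1$ pairs coincide. Repeating the part between them gives a run with infinitely many marks, contrary to Lemma~\ref{lem:runs}. So this strategy also wins $\mathcal S_\vartheta$.
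\end{proof}

\begin{corollary}
Satisfiability for \ctls{} is decidable in deterministic time $2^{2^{\mathcal O(|\vartheta|)}}$.
\end{corollary}
\begin{proof}
The game $\mathcal S_\vartheta$ has at most $c\,(KN+1)^N=2^{2^{\mathcal O(|\vartheta|)}}$ positions. Remove those at which player~0 has lost. Then repeatedly remove each modal position with a removed successor, and each other position with no successor left. This takes time polynomial in the size of the game and leaves exactly her winning positions. Now apply Theorems~\ref{thm:main} and~\ref{thm:safety}.
\end{proof}

\subsection{Model Theory}

\begin{corollary}
Every satisfiable \ctls{} formula $\vartheta$ has a model with $2^{2^{\mathcal O(|\vartheta|)}}$ states, each with at most $|\vartheta|$ successors.
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:complete}, always select a longest formula that is not an $\X$-formula. Consider a maximal stretch of non-modal moves. It starts with at most one $\E$-block, and only the export of a formula $\E\varphi$ can raise their number, by one. The lengths of the principal formulas do not increase within the stretch. So the block $\E\{\varphi\}$ is untouched between two exports of $\E\varphi$, and only the first export can add a block. At most $|\vartheta|-1$ subformulas have the form $\E\varphi$. Hence every modal configuration has at most $|\vartheta|$ moves. Apply Lemma~\ref{lem:fold} and the construction of Theorem~\ref{thm:sound}.
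\end{proof}

\section{Comparison with Existing Methods}\label{sec:compare}

\subsection{The Correctness Proof}

The game and Theorem~\ref{thm:main} are due to Friedmann, Latte and Lange, and both corollaries appear in~\cite{FLL13} as well. Lemmas~\ref{lem:modal} and~\ref{lem:strands} condense their structural lemmas, and the policy of selecting a longest formula is theirs. Table~\ref{tab:compare} lists the differences between the proofs.

\begin{table}[ht]
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
 & Friedmann, Latte and Lange & here\\
\midrule
Arguments about threads & four & two, each used in both directions\\
Soundness & a play, a trace and paths built under six invariants, then a thread under two more & induction on the depth of a block\\
Completeness & a strategy with five clauses, then a thread built under two invariants & one invariant and a non-increasing witness\\
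B\"uchi determinisation & needed & not needed\\
Game to be solved & parity & safety\\
Small models from & determinisation and positional determinacy & Lemma~\ref{lem:fold}\\
\bottomrule
\end{tabularx}
\caption{The two proofs compared.}\label{tab:compare}
\end{table}

The idea of well-ordering the paths also comes from~\cite{FLL13}. There the witness is the least suitable path \emph{from the current state}, and the play is claimed to follow it. For an arbitrary well-order this fails, since a suffix of a least path need not be least. Take edges $s\to s$, $s\to t$ and $t\to t$, let $p$ hold only at $t$, and let $s,s,t,t,\ldots$ be the least path. The strategy for $\E\F p$ then selects this path afresh at every step and stays at $s$ forever. Our candidates all begin at the initial state. The old witness therefore remains a candidate, even when blocks merge, and that is all the proof needs.

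Lemmas~\ref{lem:guide} and~\ref{lem:truth} are the standard arguments for linear-time tableaux~\cite{Wol85}. The duality between the two kinds of block is familiar from \ctls{} model checking~\cite{BCG95,LS02}. The contribution of Section~\ref{sec:correct} is that the whole theorem reduces to these two lemmas in a few lines.

The closest later work known to us is the ill-founded calculus of~\cite{ALM23}. It is a different system, for validity, and we make no line-by-line comparison. The customary tools for such calculi are signatures and the determinacy of a proof-search game~\cite{NW96}, and Section~\ref{sec:correct} needs neither. Unlike~\cite{Rey13}, it does not presuppose the finite model property.

\subsection{The Decision Procedure}

The resets are the breakpoints of Miyano and Hayashi~\cite{MH84}. Bounding the marks by counters is the method of Safraless and bounded synthesis~\cite{KV05,SF07,FJR09}, where the bound is obtained from determinisation. Lemma~\ref{lem:fold} supplies it directly.

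That lemma combines known devices. Ordinal ranks of this kind are Klarlund's progress measures~\cite{Kla91}. Choosing least representatives is a classical route to positional strategies~\cite{EJ91}, and Casares and Ohlmann use it to bound memory~\cite{CO22}. The list ordered by age resembles Piterman's dynamic names~\cite{Pit06}. Closest in aim are the good-for-games automata of Henzinger and Piterman~\cite{HP06}, which avoid determinisation in the algorithm and are justified by simulating a deterministic automaton. Our lists are read off one given strategy, so no such automaton is ever needed.

\section{Further Work}\label{sec:further}

The bound $KN$ is generous, and we make no claim about efficiency in practice. A win for player~0 with any smaller counter bound already proves satisfiability, so it would be useful to know which bounds suffice for natural classes of formulas. It also remains to be seen whether the argument of Section~\ref{sec:correct} extends to \ctls{} with past operators.

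\begin{thebibliography}{BCG95}\small

\bibitem[ALM23]{ALM23} B.~Afshari, G.~E. Leigh and G.~Men\'endez Turata. A cyclic proof system for full computation tree logic. In \emph{CSL 2023}, LIPIcs 252, article~5, 2023.

\bibitem[BCG95]{BCG95} G.~Bhat, R.~Cleaveland and O.~Grumberg. Efficient on-the-fly model checking for CTL$^*$. In \emph{LICS}, 1995.

\bibitem[CO22]{CO22} A.~Casares and P.~Ohlmann. Characterising memory in infinite games. arXiv:2209.12044, 2022.

\bibitem[EH86]{EH86} E.~A. Emerson and J.~Y. Halpern. ``Sometimes'' and ``not never'' revisited: on branching versus linear time temporal logic. \emph{Journal of the ACM} 33(1), 1986.

\bibitem[EJ91]{EJ91} E.~A. Emerson and C.~S. Jutla. Tree automata, mu-calculus and determinacy. In \emph{FOCS}, 1991.

\bibitem[EJ99]{EJ99} E.~A. Emerson and C.~S. Jutla. The complexity of tree automata and logics of programs. \emph{SIAM Journal on Computing} 29(1), 1999.

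\bibitem[ES84]{ES84} E.~A. Emerson and A.~P. Sistla. Deciding full branching time logic. \emph{Information and Control} 61(3), 1984.

\bibitem[FJR09]{FJR09} E.~Filiot, N.~Jin and J.-F. Raskin. An antichain algorithm for LTL realizability. In \emph{CAV}, 2009.

\bibitem[FLL10]{FLL10} O.~Friedmann, M.~Latte and M.~Lange. A decision procedure for CTL$^*$ based on tableaux and automata. In \emph{IJCAR}, 2010.

\bibitem[FLL13]{FLL13} O.~Friedmann, M.~Latte and M.~Lange. Satisfiability games for branching-time logics. \emph{Logical Methods in Computer Science} 9(4:5), 2013. arXiv:1308.5165.

\bibitem[HP06]{HP06} T.~A. Henzinger and N.~Piterman. Solving games without determinization. In \emph{CSL}, 2006.

\bibitem[Kla91]{Kla91} N.~Klarlund. Progress measures for complementation of $\omega$-automata with applications to temporal logic. In \emph{FOCS}, 1991.

\bibitem[KV05]{KV05} O.~Kupferman and M.~Y. Vardi. Safraless decision procedures. In \emph{FOCS}, 2005.

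\bibitem[LS02]{LS02} M.~Lange and C.~Stirling. Model checking games for branching time logics. \emph{Journal of Logic and Computation} 12(4), 2002.

\bibitem[MH84]{MH84} S.~Miyano and T.~Hayashi. Alternating finite automata on $\omega$-words. \emph{Theoretical Computer Science} 32, 1984.

\bibitem[NW96]{NW96} D.~Niwi\'nski and I.~Walukiewicz. Games for the $\mu$-calculus. \emph{Theoretical Computer Science} 163, 1996.

\bibitem[Pit06]{Pit06} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. In \emph{LICS}, 2006.

\bibitem[Rey13]{Rey13} M.~Reynolds. A faster tableau for CTL$^*$. arXiv:1307.4468, 2013.

\bibitem[SF07]{SF07} S.~Schewe and B.~Finkbeiner. Bounded synthesis. In \emph{ATVA}, 2007.

\bibitem[VS85]{VS85} M.~Y. Vardi and L.~Stockmeyer. Improved upper and lower bounds for modal logics of programs. In \emph{STOC}, 1985.

\bibitem[Wol85]{Wol85} P.~Wolper. The tableau method for temporal logic: an overview. \emph{Logique et Analyse} 28, 1985.

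\end{thebibliography}

\end{document}
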